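# A short proof of the strong bound on the integral of the central path curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a dual pair of strictly feasible linear programs whose $m\times n$ constraint matrix $A$ has full row rank. Monteiro and Tsuchiya proved that the Sonnevend–Stoer–Zhao curvature integral over the whole central path is $O(n^{3.5}\log(\bar\chi^*_A+n))$, where $\bar\chi_A^*$ is a scale-invariant condition number of $A$. We give: i) a short elementary proof of this theorem, which yields the explicit bound $n^{2.5}(1+\log(n^3\bar\chi^*_A))$; and ii) a brief further argument which lowers the bound to $O(m(n-m)\log(\bar\chi^*_A+n))$. Both rest on a pointwise estimate, which says that the curvature is small unless the path parameter is close, on a logarithmic scale, to a product $x_j^*s_k^*$ of components of a fixed optimal solution.

## 1 Introduction

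This paper has two aims: i) to prove the theorem of Monteiro and Tsuchiya [6] on the curvature integral of the central path directly from the definitions; and ii) to locate the curved parts of the path explicitly.

We work with the linear program (LP)

$$\min\{c^Tx : Ax=b,\ x\ge 0\} \tag{1}$$

and its dual

$$\max\{b^Ty : A^Ty+s=c,\ s\ge 0\}, \tag{2}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and both problems are strictly feasible. Sonnevend, Stoer and Zhao [9] attached a curvature $\kappa(\nu)$ to the point of the central path with parameter $\nu$, and introduced the integral $I(\nu_1,\nu_0)=\int_{\nu_1}^{\nu_0}\kappa(\nu)\,d\nu/\nu$. Zhao and Stoer [13] showed that a variant of the Mizuno–Todd–Ye algorithm [5], started close to the path, moves from $\nu_0$ to $\nu_1$ in $O(I(\nu_1,\nu_0)+\log(\nu_0/\nu_1))$ iterations. The main theorem of [6] (Theorem 2.4 there) bounds the integral independently of $b$ and $c$:

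$$I(0,\infty)=O\big(n^{3.5}\log(\bar\chi_A^*+n)\big). \tag{3}$$

Ohara and Tsuchiya [8] later used (3) to bound an information-geometric curvature of the path.

The proof of (3) in [6] builds on the layered least squares (LLS) steps and the crossover events of Vavasis and Ye [11]. It sorts the variables into layers, compares the tangent of the path with LLS directions, and estimates how the layered projections change with $\nu$. Three kinds of intervals are then charged to crossover events, and a fourth kind is handled by a quadratic convergence argument.

Later work has refined these methods. Dadush, Huiberts, Natura and Végh [3] sharpened the counting of crossover events and obtained an LLS algorithm with $O(n^{2.5}\log n\,\log(\bar\chi^*_A+n))$ iterations. Allamigeon, Dadush, Loho, Natura and Végh [2] cut the path into polarized segments, on which each variable is roughly constant or roughly proportional to $\nu$. They analyze these segments through singular values of lifting operators, and bound the number of iterations by the straight line complexity of the path. That quantity is in turn polynomial in $n$ and $\log\bar\chi_A^*$ (see [4, Sect. 1]). The thesis of Natura [7] contains bounds of a similar kind for the curvature. We have not compared its exponents with ours, and we do not claim that the exponent $2.5$ is new. Our main contribution is the proof.

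The proof runs as follows. Fix an optimal solution $(x^*,y^*,s^*)$. The logarithmic derivative of $s(\nu)$ is an orthogonal projection of the vector $x^*/x(\nu)$. By the definition of the condition number, the $(i,j)$ entry of this projection is small unless $x_i(\nu)$ and $x_j(\nu)$ are comparable. Hence $s_i(\nu)$ moves appreciably only while $x_i(\nu)$ is comparable to some $x_j^*$. Likewise, $x_i(\nu)$ moves appreciably only while $s_i(\nu)$ is comparable to some $s_k^*$. The curvature is large only if both move for some $i$, and then $\nu=x_i(\nu)s_i(\nu)$ is comparable to one of at most $n^2/4$ numbers $x_j^*s_k^*$. One elementary integral finishes the argument. No layers, crossover events, singular values or subdivision of the path are needed.

Several ingredients come from earlier work. Comparing the tangent with $x^*-x$ is a familiar step in superlinear convergence proofs [12], and the inequality $x^*\le n\,x(\nu)$ is used in [11]. Our Lemma 3.2 is an entrywise form of the known fact that projections with widely separated weights are nearly block diagonal (compare [6, Lemma 4.3]). Our Lemma 3.3 is a layer-free counterpart of the principle of Vavasis and Ye that a large residual reveals a large optimal component. Its form was also suggested by the piecewise linear descriptions of the path in [1,2]. Apart from textbook facts on LP duality and on the existence and smoothness of the central path, everything we use is proved below.

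Section 2 gives the definitions, states the results and illustrates them on an example. Section 3 proves three short lemmas. Section 4 deduces (3) from them, together with a stronger form of the geometric result [6, Theorem 2.5]. Section 5, which is not needed for (3), removes a further factor $\sqrt n$. Section 6 contains final remarks.

We write $e$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Products, quotients and inequalities of vectors are understood componentwise. The set of positive diagonal $n\times n$ matrices is $\mathcal D$. Logarithms are natural, and a maximum over the empty set is $0$. For $t>0$ we put

$$\rho(t):=\min\{t,1/t\}=\exp(-|\log t|).$$

The triangle inequality gives $\rho(t)\rho(t')\le\rho(tt')$.

## 2 The curvature integral and its bounds

In this section we define the curvature and the condition numbers, and then state our results.

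### 2.1 Curvature of the central path

The following assumptions are in force throughout.

**A.1** Problem (1) has a feasible point with $x>0$, and problem (2) has a feasible point with $s>0$.

**A.2** The matrix $A$ has rank $m$, and $1\le m<n$.

Nothing is lost by excluding $m=n$, since then $x(\nu)$ is constant and the curvature vanishes.

The *central path* is the smooth curve $\nu\mapsto(x(\nu),y(\nu),s(\nu))$, $\nu>0$, determined by

$$xs=\nu e,\qquad Ax=b,\qquad A^Ty+s=c,\qquad x,s>0. \tag{4}$$

With a dot denoting differentiation in $\nu$, its *curvature* and *total curvature integral* are

$$\kappa(\nu):=\|\nu\,\dot x(\nu)\dot s(\nu)\|^{1/2},\qquad I(0,\infty):=\int_0^\infty\frac{\kappa(\nu)}{\nu}\,d\nu .$$

We usually omit the argument $\nu$. Let $X:=\operatorname{Diag}(x)$, and define

$$p:=\frac{\nu\dot x}{x},\qquad q:=\frac{\nu\dot s}{s},\qquad Q:=XA^T(AX^2A^T)^{-1}AX,\qquad P:=I_n-Q .$$

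The matrices $P$ and $Q$ are the orthogonal projections onto the complementary subspaces $\operatorname{Ker}(AX)$ and $\operatorname{Im}(XA^T)$. The next facts are standard.

**Lemma 2.1** *For every $\nu>0$:*

*i) $p=Pe$ and $q=Qe$; in particular, $p+q=e$ and $p^Tq=0$;*

*ii) $\kappa^2=\|pq\|\le n$.*

*Proof* Since $xs=\nu e$, we have $p=s\dot x$ and $q=x\dot s$. Differentiation of (4) gives $p+q=e$, $AXp=\nu A\dot x=0$ and $q=-XA^T\dot y$. This proves i). Moreover, $pq=\nu\dot x\dot s$ and $\|pq\|\le\|p\|\,\|q\|\le\|e\|^2=n$. ∎

The condition numbers are

$$\bar\chi_A:=\sup_{D\in\mathcal D}\|A^T(ADA^T)^{-1}AD\|,\qquad \bar\chi_A^*:=\inf_{D\in\mathcal D}\bar\chi_{AD}. \tag{5}$$

The supremum is finite by a result of Dikin (see, e.g., Stewart [10]). It is at least $1$, because the matrices in it are nonzero and idempotent.

For $D\in\mathcal D$, the LP with data $(AD,b,Dc)$ has the central path $(D^{-1}x(\nu),y(\nu),Ds(\nu))$. It therefore has the same function $\kappa$. We refer to this fact as *scale invariance*.

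### 2.2 Statement of the results

Our main result is the following.

**Theorem 2.2** *Under A.1 and A.2,*

$$I(0,\infty)\le n^{2.5}\big(1+\log(n^3\bar\chi_A^*)\big).$$

The right-hand side is at most $5n^{2.5}\log(\bar\chi_A^*+n)$, so Theorem 2.2 implies (3).

To state the underlying pointwise estimate, fix a primal-dual optimal solution $(x^*,y^*,s^*)$ given by an optimal basis. Such a solution exists under A.1 and A.2. Put

$$B:=\{j:x_j^*>0\},\qquad N:=\{k:s_k^*>0\},\qquad T:=\{x_j^*s_k^*: j\in B,\ k\in N\}.$$

Then $x^*s^*=0$, $|B|\le m$ and $|N|\le n-m$. In particular,

$$|T|\le m(n-m)\le n^2/4. \tag{6}$$

From now on we write $\gamma:=n^3\bar\chi_A$.

**Theorem 2.3** *Under A.1 and A.2, for every $\nu>0$,*

$$\kappa(\nu)\le n^{1/4}\,\gamma\,\max_{\tau\in T}\rho(\nu/\tau)^{1/2}.$$

Thus the curvature decays exponentially with the logarithmic distance from $\nu$ to $T$. This has the following geometric consequence.

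**Corollary 2.4** *Assume A.1 and A.2, and let $\bar\kappa\in(0,\sqrt n\,]$. The set $\{\nu>0:\kappa(\nu)\ge\bar\kappa\}$ is covered by at most $m(n-m)$ intervals $[\nu',\nu'']$ with disjoint interiors, each satisfying*

$$\log(\nu''/\nu')\le 4\log\big(2n^4\bar\chi_A^*/\bar\kappa\big).$$

For comparison, Theorem 2.5 of [6] uses up to $n(n-1)/2$ intervals, each of logarithmic length $O(n\log(\bar\chi_A^*+n)+n|\log\bar\kappa|)$.

Our last result improves the order of the bound in Theorem 2.2.

**Theorem 2.5** *Under A.1 and A.2,*

$$I(0,\infty)\le 8\,m(n-m)\big(1+\log(n^4\bar\chi_A^*)\big).$$

*In particular, $I(0,\infty)=O(n^2\log(\bar\chi_A^*+n))$.*

### 2.3 An illustrative example

The instance studied numerically in [6, Sect. 2.3] has the data

$$A=\frac13\begin{pmatrix}0&\sqrt6&-\sqrt6&0\\0&\sqrt2&\sqrt2&-2\sqrt2\\-3&1&1&1\end{pmatrix},\qquad b=-\begin{pmatrix}10^{-9}\\10^{-5}\\1\end{pmatrix},\qquad c=\Big(0,\tfrac{2\sqrt6}{3},0,0\Big)^T .$$

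Its optimal solution is $y^*=0$, $s^*=c$ and $x^*\approx(1,\ 0,\ 1.22\cdot10^{-9},\ 1.06\cdot10^{-5})^T$. Hence

$$T\approx\{1.63,\ \ 1.73\cdot10^{-5},\ \ 2\cdot10^{-9}\}.$$

The set $T$ consists of three widely separated points, and the computation in [6] reports three curved parts of the path.

## 3 Basic tools

This section bounds the components of $p$ and $q$ at a fixed $\nu>0$. We first express both vectors through the optimal solution.

**Lemma 3.1** *Let $\xi:=x^*/x$ and $\sigma:=s^*/s$. Then $q=Q\xi$ and $p=P\sigma$. Moreover, $0\le\xi\le ne$ and $0\le\sigma\le ne$.*

*Proof* We have

$$AX(e-\xi)=A(x-x^*)=0,\qquad e-\sigma=\frac{X(s-s^*)}{\nu}=\frac{XA^T(y^*-y)}{\nu}.$$

Hence $Q(e-\xi)=0$ and $P(e-\sigma)=0$, and the two identities follow from Lemma 2.1(i). The vectors $e-\xi$ and $e-\sigma$ lie in orthogonal subspaces, and $\xi^T\sigma=0$. Therefore $e^T\xi+e^T\sigma=n$. Since $\xi,\sigma\ge0$, the bounds follow. ∎

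The next lemma is the only step that uses the definition of $\bar\chi_A$.

**Lemma 3.2** *For all $i$ and $j$,*

$$|Q_{ij}|\le\bar\chi_A\,\rho(x_i/x_j),\qquad |P_{ij}|\le\bar\chi_A\,\rho(s_i/s_j).$$

*Proof* By (5), the matrix $X^{-1}QX=A^T(AX^2A^T)^{-1}AX^2$ has norm at most $\bar\chi_A$. Its $(i,j)$ entry is $Q_{ij}x_j/x_i$, so $|Q_{ij}|\le\bar\chi_A\,x_i/x_j$. Since $Q$ is symmetric, we also have $|Q_{ij}|\le\bar\chi_A\,x_j/x_i$. This proves the first inequality.

For $i\ne j$, the second inequality follows from $P_{ij}=-Q_{ij}$ and $s_i/s_j=x_j/x_i$. For $i=j$, it follows from $|P_{ii}|\le1\le\bar\chi_A$. ∎

Together, the two lemmas give the key estimate.

**Lemma 3.3** *For every $i$,*

$$|q_i|\le\gamma\max_{j\in B}\rho(x_i/x_j^*),\qquad |p_i|\le\gamma\max_{k\in N}\rho(s_i/s_k^*).$$

*Proof* By Lemma 3.1, $q_i=\sum_{j\in B}Q_{ij}\xi_j$. For $j\in B$ we have $x_j=x_j^*/\xi_j$ and $\xi_j\le n$. Lemma 3.2 therefore gives

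$$|Q_{ij}|\,\xi_j\le\bar\chi_A\min\Big\{\frac{\xi_jx_i}{x_j},\frac{\xi_jx_j}{x_i}\Big\}=\bar\chi_A\min\Big\{\xi_j^2\,\frac{x_i}{x_j^*},\frac{x_j^*}{x_i}\Big\}\le n^2\bar\chi_A\,\rho(x_i/x_j^*).$$

The sum has at most $n$ terms, which proves the first inequality. The second is the same computation with $(p,P,\sigma,s,s^*,N)$ in place of $(q,Q,\xi,x,x^*,B)$. ∎

## 4 Proof of the main results

We now multiply the two inequalities of Lemma 3.3 and integrate. For $C\ge1$ and $\alpha,\tau>0$, the substitution $z=\alpha\log(t/\tau)$ gives

$$\int_0^\infty\min\{1,\,C\rho(t/\tau)^\alpha\}\,\frac{dt}{t}=\frac1\alpha\int_{-\infty}^{\infty}\min\{1,\,C\exp(-|z|)\}\,dz=\frac2\alpha\,(1+\log C). \tag{7}$$

*Proof of Theorem 2.3* Lemma 3.3, the inequality $\rho(t)\rho(t')\le\rho(tt')$ and the equation $x_is_i=\nu$ show that, for every $i$,

$$|p_iq_i|\le\gamma^2\max_{j\in B,\,k\in N}\rho\Big(\frac{x_is_i}{x_j^*s_k^*}\Big)=\gamma^2\max_{\tau\in T}\rho(\nu/\tau).$$

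The theorem follows because $\kappa^2=\|pq\|\le\sqrt n\,\max_i|p_iq_i|$. ∎

*Proof of Theorem 2.2* By Lemma 2.1(ii) and Theorem 2.3,

$$\kappa(\nu)\le\sqrt n\,\sum_{\tau\in T}\min\{1,\,\gamma\rho(\nu/\tau)^{1/2}\}.$$

Integrating with (7) and using (6), we obtain

$$I(0,\infty)\le4\sqrt n\,|T|\,(1+\log\gamma)\le n^{2.5}\big(1+\log(n^3\bar\chi_A)\big).$$

By scale invariance, the same bound holds with $\bar\chi_{AD}$ in place of $\bar\chi_A$ for every $D\in\mathcal D$. Taking the infimum over $D$ proves the theorem. ∎

The proof of (3) is now complete.

*Proof of Corollary 2.4* By scale invariance, we may rescale the problem so that $\bar\chi_A\le2\bar\chi_A^*$. Let $T$ be the set of products for the rescaled problem. If $\kappa(\nu)\ge\bar\kappa$, then Theorem 2.3 provides $\tau\in T$ with

$$|\log(\nu/\tau)|\le2\log\big(2n^4\bar\chi_A^*/\bar\kappa\big).$$

These inequalities define $|T|\le m(n-m)$ closed intervals, all of the stated logarithmic length. List them from left to right. Whenever one overlaps the next, truncate it at the left endpoint of the next. This preserves the union and makes the interiors disjoint. ∎

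## 5 A sharper bound on the integral

In this section we prove Theorem 2.5. The factor $\sqrt n$ in Sect. 4 came from using the worst case $\kappa\le\sqrt n$ near every point of $T$. We avoid it by charging the part of $\kappa$ above $1$ to the motion of the individual coordinates. Coordinatewise accounting also underlies the amortized iteration bound of [2], though the argument there is different.

Define $u=u(\nu)$ by $u_i:=\min\{p_i,q_i\}$. Since $p+q=e$ and $p^Tq=0$, we have

$$pq=u-u^2,\qquad\text{and hence}\qquad \|u\|^2=e^Tu. \tag{8}$$

**Lemma 5.1** *For every $\nu>0$, we have $\kappa\le\min\{1,\kappa\}+\|u\|^2$.*

*Proof* The claim is trivial if $\kappa\le1$. Otherwise, it follows from

$$\kappa^2=\|u-u^2\|\le\|u\|+\|u\|^2\le(1+\|u\|^2)^2 .\qquad ∎$$

**Lemma 5.2** *We have*

$$\int_0^\infty\|u(\nu)\|^2\,\frac{d\nu}{\nu}\le2n\min\{m,n-m\}\,\big(1+\log(2\gamma)\big).$$

*Proof* Consider the continuous nonnegative function

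$$f(t):=\min\Big\{1,\ 2\gamma\max_{j\in B}\rho(t/x_j^*)\Big\},\qquad t>0.$$

We claim that $u_i\le f(x_i)\,p_i$ for every $i$. If $f(x_i)=1$, this holds by the definition of $u_i$. If $f(x_i)<1$, then Lemma 3.3 gives $|q_i|\le f(x_i)/2<1/2$. Hence $p_i>1/2$, and so $u_i\le q_i\le f(x_i)/2\le f(x_i)\,p_i$.

Since $p_i/\nu=\dot x_i/x_i$, the claim and (7) show that, for $0<\nu_1<\nu_0$,

$$\int_{\nu_1}^{\nu_0}u_i\,\frac{d\nu}{\nu}\le\int_{\nu_1}^{\nu_0}f(x_i)\,\frac{\dot x_i}{x_i}\,d\nu=\int_{x_i(\nu_1)}^{x_i(\nu_0)}f(t)\,\frac{dt}{t}\le\int_0^\infty f(t)\,\frac{dt}{t}\le2|B|\big(1+\log(2\gamma)\big).$$

The equality is the chain rule, so it does not require $x_i(\nu)$ to be monotone. Now sum over $i$, use $e^Tu=\|u\|^2$ from (8), and let $\nu_1\to0$ and $\nu_0\to\infty$. Since $|B|\le m$, this gives the bound $2nm(1+\log(2\gamma))$.

Exchanging the roles of $(x,x^*,p,B)$ and $(s,s^*,q,N)$ gives the same bound with $n-m$ in place of $m$. ∎

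*Proof of Theorem 2.5* By Theorem 2.3, (6) and (7),

$$\int_0^\infty\min\{1,\kappa(\nu)\}\,\frac{d\nu}{\nu}\le4m(n-m)\big(1+\log(n^{1/4}\gamma)\big).$$

By Lemma 5.1, $I(0,\infty)$ is at most the sum of this bound and the bound in Lemma 5.2. Since $n\min\{m,n-m\}\le2m(n-m)$ and $n\ge2$, we get

$$I(0,\infty)\le8m(n-m)\big(1+\log(n\gamma)\big)=8m(n-m)\big(1+\log(n^4\bar\chi_A)\big).$$

Scale invariance again allows us to replace $\bar\chi_A$ by $\bar\chi_A^*$. ∎

## 6 Concluding remarks

Theorem 2.3 explains why the curvature integral can be bounded independently of $b$ and $c$. On the axis $\log\nu$, the curvature lies below the maximum of at most $m(n-m)$ translates of a single integrable function. The vectors $b$ and $c$ determine where these translates are centered, while the function itself depends only on $n$ and $\bar\chi_A$.

Two questions are left open here. The first is whether the factor $m(n-m)$ in Theorem 2.5 is necessary, since we have not shown that quadratically many points of $T$ can carry substantial curvature in one instance. The second is whether Lemma 3.3 has an analogue for convex quadratic programming, a setting in which Monteiro and Tsuchiya [6] asked for a bound like (3).

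## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. 2 (2018). arXiv:1708.01544
2. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. SIAM J. Comput. 54(5), FOCS22-178–FOCS22-264 (2025). arXiv:2206.08810
3. Dadush, D., Huiberts, S., Natura, B., Végh, L.A.: A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. Math. Program. (2024). arXiv:1912.06252
4. Dadush, D., Koh, Z.K., Natura, B., Olver, N., Végh, L.A.: Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073 (2026)
5. Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. 18, 964–981 (1993)
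6. Monteiro, R.D.C., Tsuchiya, T.: A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. Math. Program. 115, 105–149 (2008)
7. Natura, B.: Exact linear programming: circuits, curvature, and diameter. Doctoral thesis, London School of Economics and Political Science (2022). doi:10.21953/lse.00004448
8. Ohara, A., Tsuchiya, T.: An information geometric approach to polynomial-time interior-point algorithms: complexity bound via curvature integral. Preprint, Optimization Online (2007, revised 2009)
9. Sonnevend, G., Stoer, J., Zhao, G.: On the complexity of following the central path of linear programs by linear extrapolation II. Math. Program. 52, 527–553 (1991)
10. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. 112, 189–193 (1989)
11. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. 74, 79–120 (1996)
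12. Ye, Y., Güler, O., Tapia, R.A., Zhang, Y.: A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming. Math. Program. 59, 151–162 (1993)
13. Zhao, G., Stoer, J.: Estimating the complexity of a class of path-following methods for solving linear programs by curvature integrals. Appl. Math. Optim. 27, 85–103 (1993)
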